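\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{notation}{Notation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\EL}{\mathrm{EL}}

\begin{document}

\title{Global convergence and continuum limit of the parallel iterative method for variational integrators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boundary value problems for variational integrators can be solved by a parallel Jacobi iteration. The method is used with crude initial guesses, but its convergence theory is local. We give a global theory for Lagrangians of any order $\gamma$ that are quadratic in the highest derivative, and for general first-order Lagrangians of quadratic growth, including the Finsler energies of Zermelo navigation. We prove that, as the number $N$ of steps grows, the iterates follow a parabolic flow of order $2\gamma$ which depends only on the Euler--Lagrange equations. We deduce that, for almost all boundary conditions and an open dense set of initial guesses, the method converges on every sufficiently fine mesh and reaches accuracy $\varepsilon$ in $O(N^{2\gamma}\log(1/\varepsilon))$ iterations. The limit approximates a local minimizer of the action that is independent of the mesh and of the integrator. The action need not be convex, and the guess need not be near a solution. An example shows that the exceptional guesses cannot be removed from the statement.
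\end{abstract}

\tableofcontents

\section{Introduction}

In this paper we determine the global behaviour of the relaxation method proposed by Ferraro, Mart\'in de Diego and Sato Mart\'in de Almagro \cite{FMS} for boundary value problems in discrete mechanics \cite{MW,CFM}.

Let $L$ be a Lagrangian of order $\gamma\geq1$ on $Q=\R^n$, and divide $[0,T]$ into $N$ steps of length $h$. The unknowns $x_k$ are the position and its first $\gamma-1$ derivatives at $t_k=kh$, with $x_0$ and $x_N$ prescribed. They must satisfy the discrete Euler--Lagrange equations
\begin{equation}\label{eq:DEL}
D_2L_d(x_{k-1},x_k)+D_1L_d(x_k,x_{k+1})=0\qquad\hbox{\bf (DEL equations)}.
\end{equation}
Starting from a guess $x^0$, the method updates all nodes at once by solving
\begin{equation}\label{eq:Jacobi}
D_2L_d(x^j_{k-1},x^{j+1}_k)+D_1L_d(x^{j+1}_k,x^j_{k+1})=0\qquad\hbox{\bf (Jacobi method)}.
\end{equation}
It is proved in \cite{FMS} that a solution of \eqref{eq:DEL} attracts nearby guesses if the Hessian of the discrete action is positive-definite there. The computations in that paper, however, start from straight or broken lines, and different guesses lead to different locally optimal routes. One would like to know whether the method converges from such guesses, which trajectory it finds, and whether the outcome survives a refinement of the mesh.

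There is a real obstruction. Equation \eqref{eq:Jacobi} never couples values with $j+k$ even to values with $j+k$ odd, so the method consists of two independent computations. If they settle on different trajectories, the iteration oscillates forever. On a fixed mesh this happens for an open set of guesses as soon as the discrete action has two nondegenerate local minima. A global theorem must therefore explain why two computations that never communicate make the same choice.

The explanation is that they have the same continuum limit. Write the Euler--Lagrange equations in the explicit form $q^{(2\gamma)}=\Gamma(t,q,\dots,q^{(2\gamma-1)})$. Our first main result, Theorem~\ref{thm:limit}, states that the $j$-th iterate approximates, at time $\tau=jh^{2\gamma}/\kappa$, the solution $u(\tau,t)$ of
\begin{equation}\label{eq:introflow}
\partial_\tau u=(-1)^{\gamma+1}\bigl(\partial_t^{2\gamma}u-\Gamma(t,u,\dots,\partial_t^{2\gamma-1}u)\bigr)\qquad\hbox{\bf (relaxation flow)}
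\end{equation}
that starts at the initial guess. This holds for every guess of finite action, and the flow exists for all $\tau\geq0$. The integrator enters only through the explicit constant $\kappa$.

Our second main result, Theorem~\ref{thm:global}, is the global convergence of the method. For almost all boundary conditions and an open dense set of guesses, the iteration converges on all fine meshes, with error at most $C\exp(-cjh^{2\gamma})$. Its limit is the discretization of the local minimizer reached by \eqref{eq:introflow}. Both theorems also hold for the damped Jacobi--Newton method. Theorem~\ref{thm:every} complements them with a statement about all guesses, and shows that a hierarchical variant removes the factor $N^{2\gamma}$ from the cost.

Relaxation of paths goes back to Birkhoff's curve shortening process \cite{Bi}. The related leapfrog algorithm \cite{No,KN} has global convergence properties on a fixed mesh, and it is analysed locally as a Gauss--Seidel method in \cite{SV}. A Birkhoff scheme with refinement for mechanical systems is studied in \cite{SZ}. These are descent methods, for which a general finite-dimensional theory is available \cite{ABS}. The interpretation of linear relaxation as time stepping is classical \cite{Ga}, and Berman \cite{Be} proved a nonlinear limit of this kind for the Sinkhorn algorithm. For geodesics, \eqref{eq:introflow} is the Eells--Sampson heat flow \cite{ES}. Flows of the same type are used in motion planning \cite{LFB} and for Riemannian splines \cite{LT}. To our knowledge, neither the continuum limit of \eqref{eq:Jacobi} nor its global convergence has been established before, even for $\gamma=1$.

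The proofs rely on the dissipation of the action, since no maximum principle is available for higher-order equations. Sections~\ref{sec:var} and~\ref{sec:parallel} contain the estimates, and Section~\ref{sec:conv} the main theorems. In Section~\ref{sec:ex} we apply them to navigation problems and exhibit a polynomial guess for which the method fails on arbitrarily fine meshes. A backward uniqueness argument is left to the Appendix.

\section{Variational discrete equations}\label{sec:var}

In this section we fix the class of problems and integrators, and derive estimates that are uniform in $h$.

\begin{notation}
We write $q^{[\alpha]}=(q,\dot q,\dots,q^{(\alpha)})$. For functions on $[0,T]$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the product and norm of $L^2$, $\|\cdot\|_s$ is the norm of $H^s$, and $|\varphi|_\infty=\max_t|\varphi^{[\gamma-1]}(t)|$. The embedding of $H^\gamma$ in $C^{\gamma-1}$ is compact. Constants $c,C>0$ may depend on the problem, the method and the stated bound on the action or the $H^\gamma$ norm. They never depend on $h$ or on the iteration number. The symbol $\asymp$ denotes two-sided bounds with such constants.
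\end{notation}

\subsection{The continuous problem}

Write $L=L(t,x,a)$, where $x=q^{[\gamma-1]}\in\R^{\gamma n}$ and $a=q^{(\gamma)}\in\R^n$, and let $\W=L_{aa}$. We assume that $L$ is smooth and satisfies the following conditions.
\begin{itemize}
\item[(H1)] For $x$ in any bounded set, $\W\geq cI$ and $|\partial_{(t,x)}^i\partial_a^lL|\leq C(1+|a|)^{2-l}$ for $i+l\leq3$.
\item[(H2)] $L\geq c|a-G(t,x)|^2-C(1+|x|)$ everywhere, for some continuous $G$ with $|G|\leq C(1+|x|)$.
\end{itemize}
We also allow the \textbf{Finsler case}. Here $\gamma=1$ and $L=F(q,v)^2$, where $F$ is a Finsler metric (smooth and strongly convex for $v\neq0$), condition (H2) holds, and the two endpoints are distinct. Then $L$ has locally Lipschitz first derivatives. If we set $\W(q,0)=\W(q,v_0)$ for a fixed $v_0\ne0$, then (H1) holds for $i+l\leq2$.

The two main theorems need one more condition, which we invoke explicitly when it is used:
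\begin{itemize}
\item[(H3)] Either $\gamma=1$, or $\W$ does not depend on $a$.
\end{itemize}

Let $\X$ be the set of $u\in H^\gamma$ with prescribed $u^{[\gamma-1]}(0)$ and $u^{[\gamma-1]}(T)$. It is an affine space over $V=H_0^\gamma$. The action and its first variation are
\[
\J(u)=\int_0^TL(t,u^{[\gamma]})\,dt,\qquad
d\J(u)=\EL(u)=\sum_{\alpha=0}^\gamma(-1)^\alpha\frac{d^\alpha}{dt^\alpha}\frac{\partial L}{\partial q^{(\alpha)}},
\]
the latter in the sense of distributions. Critical points of $\J$ in $\X$ are called \textbf{extremals}. Expanding the total derivatives along a smooth curve gives
\begin{equation}\label{eq:semilinear}
\EL(u)=\W\,\bigl(Au-f(u)\bigr),\qquad A=(-1)^\gamma\partial_t^{2\gamma},\quad f(u)=(-1)^\gamma\Gamma(t,u^{[2\gamma-1]}).
\end{equation}
For $\gamma=1$ we have $f=\W^{-1}(L_{vq}v+L_{vt}-L_q)$. In the Finsler case this function is positively $2$-homogeneous in $v$. Extended by zero to $v=0$, it has locally Lipschitz first derivatives.

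\begin{lemma}\label{lem:reg}
If $u\in\X$ and $\EL(u)\in L^2$, then $u\in H^{2\gamma}$ and \eqref{eq:semilinear} holds. In the Finsler case, $\ddot u$ and $\EL(u)$ vanish almost everywhere on $\{\dot u=0\}$.
\end{lemma}

\begin{proof}
By (H1), $a$ is a smooth function of $(t,x,L_a)$; in the Finsler case it is locally Lipschitz. Suppose that $u\in W^{\gamma+l,1}$ with $0\le l<\gamma$. Then $\partial L/\partial q^{(\alpha)}\in W^{l,1}$ for $\alpha<\gamma$, where for $l=0$ we use (H1). Since $\EL(u)\in L^2$, we get $L_a\in W^{l+1,1}$, and so $u\in W^{\gamma+l+1,1}$. By induction $u\in W^{2\gamma,1}$, and the chain rule gives \eqref{eq:semilinear}. In the Finsler case we apply the chain rule on the open set $\{\dot u\ne0\}$. On its complement $L_q$, $f$, $L_v$ and $\dot u$ vanish, and hence so do the derivatives of the last two almost everywhere. Finally, $f(u)$ is bounded, so $Au\in L^2$.
\end{proof}

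In particular, extremals are smooth. In the Finsler case they have constant nonzero speed.

\begin{definition}
An extremal $q$ is \textbf{nondegenerate} if the second variation $d^2\J(q)$ has trivial kernel in $V$, and \textbf{stable} if $d^2\J(q)$ is positive-definite on $V$. The boundary conditions are \textbf{regular} if all extremals are nondegenerate.
\end{definition}

\begin{remark}\label{rem:sard}
For each initial condition $u^{[\gamma-1]}(0)$, almost every final condition is regular. Indeed, consider the shooting map that sends the remaining $\gamma n$ initial derivatives to $u^{[\gamma-1]}(T)$. It is smooth on its open domain, and the kernel of its differential corresponds to that of the second variation. Sard's theorem applies.
\end{remark}

\subsection{The discrete problem}

We identify a sequence $(x_k)_{k=0}^N$ with its Hermite interpolant $u$. This is the curve with $u^{[\gamma-1]}(t_k)=x_k$ that is a polynomial of degree at most $2\gamma-1$ on each step. Let $\X_h\subset\X$ and $V_h\subset V$ be the spaces of such curves, and let $I_h$ be the interpolation operator. Integration by parts shows that $(I_hu)^{(\gamma)}$ is the $L^2$ projection of $u^{(\gamma)}$ onto the space $\mathcal P_h$ of piecewise polynomials of degree at most $\gamma-1$. Hence the operators $I_h$ are uniformly bounded in $H^\gamma$, and $I_hu\to u$ in $H^\gamma$.

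Fix a quadrature rule on $[0,1]$ with weights $b_i>0$ and at least $\gamma$ distinct nodes $c_i$, exact up to degree $\gamma-1$. We take
\[
L_d(x_k,x_{k+1})=h\sum_ib_iL\bigl(t_k+c_ih,u^{[\gamma]}(t_k+c_ih)\bigr),\qquad
\J_h(u)=\sum_{k=0}^{N-1}L_d(x_k,x_{k+1}).
\]
Values at the ends of a step are taken from inside it, and the dependence of $L_d$ on $k$ is suppressed. The critical points of $\J_h$ in $\X_h$ are the solutions of \eqref{eq:DEL}. We call them \textbf{discrete trajectories}. The \textbf{residual} $\rho(u)$ is the norm of $d\J_h(u)$ in the dual of $(V_h,\|\cdot\|_\gamma)$.

Let $\chi$ be the polynomial with $\chi(0)=0$, $\chi(1)=1$ and $\chi'(s)$ proportional to $(s-s^2)^{\gamma-1}$. The constant that fixes the time scale is
\begin{equation}\label{eq:kappa}
\kappa=2\sum_ib_i\,\chi^{(\gamma)}(c_i)^2 .
\end{equation}

\begin{example}
For $\gamma=1$ every rule gives $\kappa=2$. For $\gamma=2$ we have $\chi''=6-12s$, so $\kappa=24$ for the two-point Gauss rule and $\kappa=72$ for the trapezoidal rule. The trapezoidal rule yields the discrete Lagrangians used for the navigation problems in \cite[Section~5]{FMS}.
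\end{example}

It is convenient to write the quadrature as an integral. Divide each step into subintervals of lengths $b_ih$, and let $g^\flat$ be the step function equal to $g(t_k+c_ih)$ on the $i$-th of them. Then
\[
\J_h(u)=\int_0^TL\bigl(t^\flat,(u^{[\gamma]})^\flat\bigr)\,dt .
\]
For $p\in\mathcal P_h$ we have $\|p^\flat\|\asymp\|p\|$, and $p^\flat$ has the same mean as $p$ on each step. Consequently, if $p_h\in\mathcal P_h$ converges weakly in $L^2$ as $h\to0$, then $p_h^\flat$ has the same weak limit. The same holds for strong convergence, since in that case $p_h$ differs from its stepwise means by $o(1)$ in $L^2$.

\subsection{Estimates independent of the step size}

Lemmas~\ref{lem:coercive}--\ref{lem:local} also hold for $\J$, $\X$, $V$ in place of $\J_h$, $\X_h$, $V_h$. The proofs of the estimates are the same, with $I_h$ and $\flat$ omitted.

\begin{lemma}\label{lem:coercive}
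For small $h$, $\J_h(u)\geq c\|u\|_\gamma^2-C$ on $\X_h$.
\end{lemma}

\begin{proof}
On the $k$-th step, let $X_k$ be the maximum of $|u^{[\gamma-1]}|$ and $r_k$ the maximum of $|u^{(\gamma)}-G|$ over the quadrature nodes. Put $r^2=h\sum r_k^2$. There are at least $\gamma$ nodes, so $|u^{(\gamma)}|\leq C(1+X_k+r_k)$ on the whole step. Thus $X_k\leq X_{k-1}+Ch(1+X_k+r_k)$. Gronwall's inequality gives $\max X_k\leq C(1+r)$, and then $\|u\|_\gamma\leq C(1+r)$. By (H2), $\J_h(u)\geq cr^2-C(1+r)$.
\end{proof}

An \textbf{averaged Hessian} $B$ is an average of $d^2\J_h(u)$ with respect to a probability measure on a segment in $\X_h$. For instance, $d\J_h(u)-d\J_h(\tilde u)=B(u-\tilde u,\cdot)$ for the uniform measure on $[\tilde u,u]$. This identity and Taylor's formula remain valid in the Finsler case, because along a segment the velocity on a given step vanishes identically or at most once.

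For segments in a fixed ball of $H^\gamma$, (H1) gives
\begin{equation}\label{eq:B}
B(\varphi,\psi)=\bigl\langle P\,(\varphi^{(\gamma)})^\flat,(\psi^{(\gamma)})^\flat\bigr\rangle
+O\bigl(\|\varphi\|_\gamma|\psi|_\infty+|\varphi|_\infty\|\psi\|_\gamma\bigr),\qquad cI\leq P\leq CI,
\end{equation}
where $P$ is the average of $\W^\flat$. Indeed, the averages of $L_{ax}^\flat$ and $L_{xx}^\flat$ are bounded in $L^2$ and $L^1$ respectively. On such a ball $\rho\leq C$, and for $\varphi,\psi\in V_h$,
\begin{equation}\label{eq:garding}
|B(\varphi,\psi)|\leq C\|\varphi\|_\gamma\|\psi\|_\gamma,\qquad B(\varphi,\varphi)\geq c\|\varphi\|_\gamma^2-C|\varphi|_\infty^2 .
\end{equation}

\begin{lemma}\label{lem:compact}
Let $h\to0$.
\begin{enumerate}
\item Suppose that $u_h,\tilde u_h\in\X_h$ converge to $u$ in $H^\gamma$, and that $\varphi_h\in V_h$ converges weakly to $\varphi$ in $H^\gamma$. Then
\[
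\J_h(u_h)\to\J(u),\qquad d\J_h(u_h)[\varphi_h]\to d\J(u)[\varphi].
\]
If $B_h$ is an averaged Hessian on $[\tilde u_h,u_h]$, its coefficient $P_h$ converges to $\W(u)$ in $L^2$; in the Finsler case, in $L^2(\{\dot u\neq0\})$. If $u$ is an extremal, then $B_h(\varphi_h,I_h\psi)\to d^2\J(u)[\varphi,\psi]$ for $\psi\in V$.
\item If $\J_h(u_h)$ is bounded and $\rho(u_h)\to0$, a subsequence of $u_h$ converges in $H^\gamma$ to an extremal.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The lower derivatives converge uniformly, and $(u_h^{(\gamma)})^\flat$ and $(\tilde u_h^{(\gamma)})^\flat$ converge to $u^{(\gamma)}$ in $L^2$. Every subsequence has a further one along which these two functions converge almost everywhere and have a common majorant in $L^2$. By (H1) and dominated convergence, the coefficients formed from $L,L_x,L_{xx}$ converge in $L^1$. Those formed from $L_a,L_{ax},L_{aa}$ converge in $L^2$, the last one boundedly and only where $\W$ is continuous. All the assertions follow.

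(2) By Lemma~\ref{lem:coercive} we may assume that $u_h\rightharpoonup u$ in $H^\gamma$. Then $e_h=u_h-I_hu$ tends weakly to zero. By \eqref{eq:garding},
\begin{equation}\label{eq:strong}
c\|e_h\|_\gamma^2\leq d\J_h(u_h)[e_h]-d\J_h(I_hu)[e_h]+C|e_h|_\infty^2 ,
\end{equation}
and the right side tends to zero. So $u_h\to u$ in $H^\gamma$, and $d\J(u)=0$ by (1).
\end{proof}

In general $\J$ is not twice differentiable on $H^\gamma$ (see \cite{AS}). The next lemma takes the place of the inverse function theorem.

\begin{lemma}\label{lem:local}
Let $q$ be a nondegenerate extremal. There is $r>0$ such that, for small $h$, the ball $U=\{u\in\X_h:\|u-q\|_\gamma\leq r\}$ contains exactly one discrete trajectory $q_h$. Moreover $q_h\to q$ in $H^\gamma$, and
\[
\rho(u)\asymp\|u-q_h\|_\gamma\qquad(u\in U).
\]
If $q$ is stable, then also $\J_h(u)-\J_h(q_h)\asymp\|u-q_h\|_\gamma^2$ on $U$.
\end{lemma}

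\begin{proof}
We claim that for small $r$ and $h$, every averaged Hessian in $U$ satisfies $\|B(\varphi,\cdot)\|_{V_h^*}\geq c\|\varphi\|_\gamma$. Otherwise there are sequences $r,h\to0$ and $\varphi_h\rightharpoonup\varphi$ with $\|\varphi_h\|_\gamma=1$ and $\|B_h(\varphi_h,\cdot)\|_{V_h^*}\to0$. By Lemma~\ref{lem:compact}(1), $\varphi$ lies in the kernel of $d^2\J(q)$. So $|\varphi_h|_\infty\to0$, which contradicts \eqref{eq:garding}.

Thus $d\J_h$ is uniformly bi-Lipschitz on $U$. By invariance of domain, its image contains a ball of fixed radius about $d\J_h(I_hq)$. Lemma~\ref{lem:compact}(1) gives $\rho(I_hq)\to0$, so the image contains $0$. This proves the first assertions.

For stable $q$ it suffices, by Taylor's formula, to show that $B(\varphi,\varphi)\geq c\|\varphi\|_\gamma^2$ for small $r$ and $h$. Take again $r,h\to0$ and unit vectors $\varphi_h\rightharpoonup\varphi$, and put $e_h=\varphi_h-I_h\varphi$. Lemma~\ref{lem:compact}(1) and \eqref{eq:garding} give
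\[
B_h(\varphi_h,\varphi_h)\geq d^2\J(q)[\varphi,\varphi]+c\|e_h\|_\gamma^2+o(1).
\]
The lower limit of the right side is positive, whether or not $\varphi=0$.
\end{proof}

For regular boundary conditions, the continuous versions of these lemmas show that the extremals with $\J\leq E$ form a compact set of isolated points. There are therefore finitely many of them.

\section{Parallel approach and descent of the action}\label{sec:parallel}

Equation \eqref{eq:Jacobi} says that $x_k^{j+1}$ is a critical point of
\[
y\mapsto L_d(x^j_{k-1},y)+L_d(y,x^j_{k+1}).
\]
We take it to be a minimum point, which exists by Lemma~\ref{lem:coercive}. We will see that this point is unique on fine meshes. For smooth $L$ we also consider the damped explicit variant of \cite{FMS},
\begin{equation}\label{eq:JN}
x^{j+1}_k=x^j_k-\omega\,\mathcal D_k^{-1}\bigl(D_2L_d(x^j_{k-1},x^j_k)+D_1L_d(x^j_k,x^j_{k+1})\bigr)\quad\hbox{\bf (Jacobi--Newton)},
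\end{equation}
where $0<\omega<1$ and $\mathcal D_k=D_{22}L_d(x^j_{k-1},x^j_k)+D_{11}L_d(x^j_k,x^j_{k+1})$. For the Jacobi method we set $\omega=1$.

The following splitting is the nonlinear form of the classical relation between the Jacobi and red--black Gauss--Seidel methods \cite{Yo}.

\begin{definition}
For $\sigma\in\{0,1\}$, the \textbf{thread} $\sigma$ of a Jacobi iteration is the sequence $u^j\in\X_h$ whose value at the node $k$ is $x^j_k$ if $j+k\equiv\sigma\pmod2$, and $x^{j+1}_k$ otherwise.
\end{definition}

Each $x^j_k$ is a nodal value of the $j$-th term of one of the two threads. In a thread, $u^j$ satisfies \eqref{eq:DEL} at the nodes with $j+k\not\equiv\sigma$, and $u^{j+1}$ arises from $u^j$ by minimizing $\J_h$ over the other interior nodes. The first term $u^0$ arises from $x^0$ by a minimization of the same kind.

Write $\varphi=\varphi^++\varphi^-$ for the decomposition of $\varphi\in V_h$ into the parts carried by the even and the odd nodes. Scaling to a unit step gives
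\begin{equation}\label{eq:scaling}
\|\varphi\|^2\asymp h\sum_k\sum_{\alpha<\gamma}h^{2\alpha}|\varphi^{(\alpha)}(t_k)|^2,\qquad
\|\varphi\|_\gamma+h^{-1/2}|\varphi|_\infty\leq Ch^{-\gamma}\|\varphi\| .
\end{equation}
On each step, $\varphi^\pm$ and its first $\gamma-1$ derivatives vanish at one end. Therefore $\|(\varphi^\pm)^{(\gamma)}\|\asymp h^{-\gamma}\|\varphi^\pm\|$. The block diagonal part of an averaged Hessian is
\[
B^{\mathrm d}(\varphi,\psi)=B(\varphi^+,\psi^+)+B(\varphi^-,\psi^-).
\]
The error term in \eqref{eq:B} contributes $O(h^{1/2-2\gamma}\|\varphi\|\|\psi\|)$ to it. Hence, on a fixed ball and for small $h$,
\begin{equation}\label{eq:diag}
B^{\mathrm d}(\varphi,\varphi)\asymp h^{-2\gamma}\|\varphi\|^2 .
\end{equation}

\begin{proposition}\label{prop:descent}
Given $E$, there is $\omega_0>0$ with the following property. Let $h$ be small and $\J_h(x^0)\leq E$. Let $u^j$ be a thread of the Jacobi method, or the sequence generated by \eqref{eq:JN} with a fixed $\omega<\omega_0$. Then $u^j$ is uniquely defined and bounded in $H^\gamma$, and $\delta^j=u^{j+1}-u^j$ satisfies
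\begin{align}
\J_h(u^j)-\J_h(u^{j+1})&\geq ch^{-2\gamma}\|\delta^j\|^2,\label{eq:D1}\\
B_j^{\mathrm d}(\delta^j,\varphi)&=-\omega\,d\J_h(u^j)[\varphi]\qquad(\varphi\in V_h),\label{eq:D2}
\end{align}
where $B_j$ is an averaged Hessian on $[u^j,u^{j+1}]$. If $\W$ does not depend on $a$, one can take $\omega_0=1$.
\end{proposition}

\begin{proof}
Along a thread the action is at most $E$, so Lemma~\ref{lem:coercive} confines it to a fixed ball. On that ball, \eqref{eq:diag} shows that $\J_h$ is strictly convex in the nodes of either parity. This gives uniqueness, and Taylor's formula at the minimum point $u^{j+1}$ gives \eqref{eq:D1}. If $\varphi$ has the same parity as $\delta^j$, then \eqref{eq:D2} follows from $d\J_h(u^{j+1})[\varphi]=0$. For the other parity both sides vanish.

For \eqref{eq:JN}, equation \eqref{eq:D2} with $B_j=d^2\J_h(u^j)$ is the definition of the method. Suppose inductively that $\J_h(u^j)\leq E$. Taking $\varphi=\delta^j$ gives $\|\delta^j\|_\gamma\leq Ch^{-\gamma}\|\delta^j\|\leq C$, uniformly in $\omega\leq1$. So $[u^j,u^{j+1}]$ lies in a fixed ball. On this segment $d^2\J_h[\delta^j,\delta^j]\leq KB_j^{\mathrm d}(\delta^j,\delta^j)$, with $K$ independent of $h$ and $\omega$. Thus
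\[
\J_h(u^j)-\J_h(u^{j+1})\geq\Bigl(\frac1\omega-\frac K2\Bigr)B_j^{\mathrm d}(\delta^j,\delta^j),
\]
which completes the induction for $\omega<2/K$. If $\W$ does not depend on $a$, it varies by $O(|\delta^j|_\infty)=O(h^{1/2})$ along the segment. The inequality $|y+z|^2\leq2|y|^2+2|z|^2$, in the metric $\W$, then allows $K=2+O(h^{1/2})$.
\end{proof}

We call the sequences in Proposition~\ref{prop:descent} \textbf{descent sequences}. From now on $\omega<\omega_0$ is understood for the Jacobi--Newton method. Equations \eqref{eq:scaling}--\eqref{eq:D2} imply
\begin{gather}
|d\J_h(u^j)[\varphi]|\leq Ch^{-2\gamma}\|\delta^j\|\,\|\varphi\|,\label{eq:D3}\\
\|\delta^j\|_\gamma\leq C\rho(u^j),\qquad \J_h(u^j)-\J_h(u^{j+1})\geq ch^{2\gamma}\rho(u^j)^2.\label{eq:D4}
\end{gather}
Note that \eqref{eq:D3} involves only the $L^2$ norm of $\varphi$. This is the source of compactness in the continuum limit.

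\section{Convergence}\label{sec:conv}

We first prove that the relaxation flow has at most one solution in the class provided by the descent estimates. We then show that descent sequences converge to it, and finally pass from bounded intervals of $\tau$ to the whole iteration. Condition (H3) is assumed in Subsections~\ref{sec:flow}--\ref{sec:global}.

\subsection{The relaxation flow}\label{sec:flow}

\begin{definition}
A \textbf{solution of the flow} is a curve $u\colon[0,\infty)\to\X$, bounded in $H^\gamma$ and continuous in $L^2$, such that $\partial_\tau u\in L^2((0,\infty)\times(0,T))$ and
\begin{equation}\label{eq:flow}
\W(u)\,\partial_\tau u+\EL(u)=0\qquad\text{for almost every }\tau.
\end{equation}
\end{definition}

By Lemma~\ref{lem:reg}, a solution satisfies $\partial_\tau u+Au=f(u)$, which is \eqref{eq:introflow}. The nonlinearity contains derivatives up to order $2\gamma-1$, while the action controls only $\gamma$ of them. The next lemma shows that this control is enough.

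\begin{lemma}\label{lem:f}
Let $u,\tilde u\in H^{2\gamma}$ lie in a fixed ball of $H^\gamma$, and put $e=u-\tilde u$. For $2\gamma-\frac12<s\leq2\gamma$ and $\varepsilon>0$,
\begin{align}
\|f(u)\|&\leq C(1+\|u\|_s)^{\vartheta},\qquad\vartheta=\frac{\gamma-1/2}{s-\gamma}<1,\label{eq:f1}\\
\|f(u)-f(\tilde u)\|&\leq\varepsilon\|e\|_{2\gamma}+C_\varepsilon Y\|e\|_\gamma,\qquad Y=1+\|u\|_{2\gamma}+\|\tilde u\|_{2\gamma}.\label{eq:f2}
\end{align}
\end{lemma}

\begin{proof}
We use the Gagliardo--Nirenberg inequalities. For $\gamma\leq l\leq2\gamma-1$, the $L^2$ and $L^\infty$ norms of $u^{(l)}$ are bounded by $C\|u\|_\gamma^{1-\theta}\|u\|_s^\theta$, where $\theta(s-\gamma)$ equals $l-\gamma$ and $l-\gamma+\frac12$ respectively.

If $\gamma=1$, then (H1), or homogeneity in the Finsler case, gives $|f|+|f_q|\leq C(1+|v|^2)$ and $|f_v|\leq C(1+|v|)$. Hence $\|f(u)\|\leq C(1+\|\dot u\|_{L^\infty})$ and $\|f(u)-f(\tilde u)\|\leq CY^{1/2}\|e\|_1$, as required.

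Otherwise $L$ is a quadratic polynomial in $a$. Give $u^{(l)}$ the weight $l-\gamma+1$ for $l\geq\gamma$, and give functions of $(t,x)$ the weight zero. Then $L_a$ has weight at most $1$, the other first derivatives of $L$ have weight at most $2$, and $d/dt$ raises the weight by at most $1$. So $f$ is a sum of terms that are multilinear in $u^{(l_1)},\dots,u^{(l_p)}$, with coefficients smooth in $(t,x)$, where
\[
\gamma\leq l_i\leq2\gamma-1,\qquad\sum_i(l_i-\gamma+1)\leq\gamma+1 .
\]
Estimate one factor in $L^2$ and the others in $L^\infty$. The sum of the numbers $\theta(s-\gamma)$ is at most $\gamma-1$ if $p\leq1$. If $p\geq2$ it is at most $\gamma+1-p+\frac{p-1}2\leq\gamma-\frac12$. This proves \eqref{eq:f1}.

In the difference $f(u)-f(\tilde u)$, either one factor is replaced by a derivative of $e$, or the coefficient is $O(|e|_\infty)$. Taking $s=2\gamma$, each term is bounded by $CY^{\theta_1}\|e\|_\gamma^{1-\theta_2}\|e\|_{2\gamma}^{\theta_2}$ with $\theta_1+\theta_2<1$. Young's inequality gives \eqref{eq:f2}.
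\end{proof}

\begin{proposition}\label{prop:unique}
Solutions of the flow are continuous in $H^\gamma$. Any two of them satisfy
\begin{equation}\label{eq:lip}
\|u(\tau)-\tilde u(\tau)\|_\gamma\leq C\|u(\tau')-\tilde u(\tau')\|_\gamma\qquad(0\le\tau'\leq\tau\leq\tau'+1),
\end{equation}
where $C$ depends only on their bounds in $H^\gamma$ and the $L^2$ norms of $\partial_\tau u$ and $\partial_\tau\tilde u$. In particular, a solution is determined by $u(0)$.
\end{proposition}

\begin{proof}
The equation and \eqref{eq:f1} with $s=2\gamma$ give $\|u\|_{2\gamma}\leq C(1+\|\partial_\tau u\|)$ for almost every $\tau$. So the integral of $Y^2$ over any interval of length one is bounded. The operator $A$ is positive and self-adjoint on $D(A)=H^{2\gamma}\cap V$, and $\|Ae\|\asymp\|e\|_{2\gamma}$ there. After subtracting a smooth element of $\X$, a solution lies in $L^2_{\rm loc}(D(A))\cap H^1_{\rm loc}(L^2)$, so it is continuous in $V$. For $e=u-\tilde u$, estimate \eqref{eq:f2} gives
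\[
\frac{d}{d\tau}\|e^{(\gamma)}\|^2=-2\|Ae\|^2+2\langle f(u)-f(\tilde u),Ae\rangle\leq CY^2\|e^{(\gamma)}\|^2 .
\]
Gronwall's inequality concludes the proof.
\end{proof}

\subsection{The continuum limit of the methods}

We say that guesses $x^0\in\X_h$, one for each $N$, \textbf{represent} $u_0\in\X$ if their discrete actions are bounded and they converge to $u_0$ in $L^2$. The sampled curves $I_hu_0$ have this property.

\begin{theorem}\label{thm:limit}
Assume (H3). For every $u_0\in\X$ the flow has a unique solution $u$ with $u(0)=u_0$. It satisfies
\begin{equation}\label{eq:energy}
\J(u(\tau_2))+c\int_{\tau_1}^{\tau_2}\|\partial_\tau u\|^2\,d\tau\leq\J(u(\tau_1))\qquad(0\leq\tau_1\leq\tau_2).
\end{equation}
Apply the Jacobi or the damped Jacobi--Newton method to guesses that represent $u_0$, and put $\Delta\tau=\omega h^{2\gamma}/\kappa$. Then, for every $\Theta>0$,
\[
\lim_{N\to\infty}\ \max_{j\Delta\tau\leq\Theta}\ \max_k\,\bigl|x^j_k-u^{[\gamma-1]}(j\Delta\tau,t_k)\bigr|=0 .
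\]
For each of the associated descent sequences, the function $\bar u_h(\tau)=u^{\lfloor\tau/\Delta\tau\rfloor}$ converges to $u$ in $L^2(0,\Theta;H^\gamma)$.
\end{theorem}

\begin{proof}
Choose one of the descent sequences for each $h$. For a thread, $u^0-x^0$ has a single parity and is bounded in $H^\gamma$, so it is $O(h^\gamma)$ in $L^2$. Thus $u^0\to u_0$ in $L^2$ in all cases. Let $u_h$ be the piecewise linear function of $\tau$ with $u_h(j\Delta\tau)=u^j$, and let $w_h=\partial_\tau u_h$.

\emph{Step 1: compactness.} The curves $u_h$ are bounded in $H^\gamma$, and summing \eqref{eq:D1} gives
\[
\int_0^\infty\|w_h\|^2\,d\tau\leq C .
\]
By the Arzel\`a--Ascoli theorem, along a subsequence $u_h$ and $\bar u_h$ converge in $C^{\gamma-1}$, locally uniformly in $\tau$, to a curve $u$ with $u(0)=u_0$. They also converge weakly in $H^\gamma$ for each $\tau$, and $w_h\rightharpoonup\partial_\tau u$ in $L^2$.

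Apply \eqref{eq:strong} to $\bar u_h(\tau)$, with $e_h=\bar u_h(\tau)-I_hu(\tau)$, and integrate over $(0,\Theta)$. By \eqref{eq:D3}, the first term on the right is at most $C\|w_h\|\|e_h\|$, whose integral tends to zero. The other two terms are bounded and tend to zero for each $\tau$. Hence $\bar u_h\to u$ in $L^2(0,\Theta;H^\gamma)$. The increments $\Delta\tau\,w_h$ are $O(h^\gamma)$ in the same space, by \eqref{eq:scaling}.

Passing to a further subsequence, for almost every $\tau$ both ends of the current segment $[u^j,u^{j+1}]$ converge to $u(\tau)$ in $H^\gamma$. Let $B_h(\tau)$ be the form $B_j$ in \eqref{eq:D2}, and let $P_h(\tau,t)$ be its leading coefficient. Put $\Omega=(0,\Theta)\times(0,T)$. Let $Z\subset\Omega$ be the set $\{\dot u=0\}$ in the Finsler case, and the empty set otherwise. By Lemma~\ref{lem:compact}(1),
\begin{equation}\label{eq:Pconv}
P_h\to\W(u)\quad\text{in }L^2(\Omega\setminus Z).
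\end{equation}

\emph{Step 2: the limit equation.} Let $\varphi\in C_c^\infty(\Omega;\R^n)$ and $\varphi_h(\tau)=I_h\varphi(\tau)$. By \eqref{eq:D2},
\begin{equation}\label{eq:weakh}
\frac{h^{2\gamma}}\kappa\int_0^\Theta B_h^{\mathrm d}(w_h,\varphi_h)\,d\tau+\int_0^\Theta d\J_h(\bar u_h)[\varphi_h]\,d\tau=0 .
\end{equation}
The second term tends to $\int d\J(u)[\varphi]\,d\tau$, by Lemma~\ref{lem:compact}(1) and dominated convergence. The first equals $\ell_h(P_h)+O(h^{1/2})$, where for a matrix field $P$ on $\Omega$ we set
\[
\ell_h(P)=\frac{h^{2\gamma}}\kappa\sum_\pm\iint_\Omega P\,\bigl((w_h^\pm)^{(\gamma)}\bigr)^\flat\cdot\bigl((\varphi_h^\pm)^{(\gamma)}\bigr)^\flat .
\]
The functions $h^\gamma((w_h^\pm)^{(\gamma)})^\flat$ are bounded in $L^2(\Omega)$, and $h^\gamma|((\varphi_h^\pm)^{(\gamma)})^\flat|\leq C|\varphi|+C_\varphi h$ pointwise. Therefore
\begin{equation}\label{eq:ell}
|\ell_h(P)|\leq C\,\bigl\||P|\,(|\varphi|+C_\varphi h)\bigr\|_{L^2(\Omega)} .
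\end{equation}

Suppose first that $P$ is smooth on $\overline\Omega$. The part of $w_h$ carried by the node $k$ is
\[
\sum_{\alpha<\gamma}h^\alpha w_h^{(\alpha)}(t_k)\,\psi_\alpha\Bigl(\frac{t-t_k}h\Bigr),
\]
where the $\psi_\alpha$ are the Hermite basis functions on $[-1,1]$. In particular $\psi_0(s)$ equals $\chi(1+s)$ for $s\le0$ and $1-\chi(s)$ for $s\geq0$. The same expansion holds for $\varphi_h$, and there the coefficients with $\alpha\geq1$ are $O(h)$. Freezing $P$ at the nodes and using \eqref{eq:scaling}, we obtain
\[
\ell_h(P)=\sum_{\alpha<\gamma}\frac{\kappa_\alpha}\kappa\,h^\alpha\int_0^\Theta h\sum_k\bigl(P\,\partial_\tau u_h^{(\alpha)}\cdot\varphi\bigr)(\tau,t_k)\,d\tau+O(h).
\]
Here $\kappa_\alpha$ is the quadrature of $\psi_\alpha^{(\gamma)}\psi_0^{(\gamma)}$ over the two unit steps, so $\kappa_0=\kappa$. Now integrate by parts in $\tau$. Since the $u_h^{(\alpha)}$ are uniformly bounded, the terms with $\alpha\geq1$ are $O(h)$. The remaining term is a Riemann sum, and we conclude that
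\[
\ell_h(P)\to\iint_\Omega P\,\partial_\tau u\cdot\varphi .
\]
By \eqref{eq:ell} this limit extends to all $P\in L^2(\Omega)$, and to sequences of fields that converge in $L^2(\Omega)$. Splitting $P_h$ into its parts on and off $Z$, we deduce from \eqref{eq:Pconv}--\eqref{eq:ell} that
\[
\Bigl|\iint_{\Omega\setminus Z}\W(u)\,\partial_\tau u\cdot\varphi+\int_0^\Theta d\J(u)[\varphi]\,d\tau\Bigr|\leq C\|\varphi\|_{L^2(Z)} .
\]
Thus $\EL(u)\in L^2(\Omega)$, and \eqref{eq:flow} holds almost everywhere outside $Z$.

\emph{Step 3: the set $Z$ in the Finsler case.} By Lemma~\ref{lem:reg}, $\EL(u)$ and $\ddot u$ vanish almost everywhere on $Z$. We must show that $\partial_\tau u$ does too.

Suppose that \eqref{eq:DEL} holds at a node $q_k$, and let $v_\pm$ be the velocities on the adjacent steps. Since $|L_q|\leq C|v|^2$ and $|L_{vq}|\leq C|v|$, the equation gives
\[
c|v_+-v_-|\leq|L_v(q_k,v_+)-L_v(q_k,v_-)|\leq Ch(|v_+|^2+|v_-|^2).
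\]
At each interior node of a thread, either $u^{j+1}$ satisfies \eqref{eq:DEL} and the neighbours have not moved, or $u^j$ satisfies \eqref{eq:DEL} and $\delta^j_k=0$. As $\Delta\tau=h^2/2$, in both cases
\[
\Bigl|\frac{\delta^j_k}{\Delta\tau}-\frac{u^j_{k+1}-2u^j_k+u^j_{k-1}}{h^2}\Bigr|\leq C\sum|v_\pm|^2,
\]
where the sum runs over the adjacent velocities of $u^j$ and $u^{j+1}$. Test this against $\varphi$ and sum by parts. The strong convergence in Step~1 yields
\[
\Bigl|\iint_\Omega\partial_\tau u\cdot\varphi+\dot u\cdot\dot\varphi\Bigr|\leq C\iint_\Omega|\dot u|^2|\varphi| .
\]
So $|\partial_\tau u-\ddot u|\leq C|\dot u|^2$ almost everywhere, and $\partial_\tau u=0$ almost everywhere on $Z$.

\emph{Step 4: conclusion.} We have shown that $u$ is a solution. By Proposition~\ref{prop:unique} it does not depend on the subsequence or on the thread, so the whole family converges. This proves the convergence statements.

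To prove \eqref{eq:energy}, start from $I_hu_0$, sum \eqref{eq:D1} and let $h\to0$. This gives the inequality for $\tau_1=0$ and almost every $\tau_2$, and then for every $\tau_2$ by continuity. Uniqueness allows us to restart at any $\tau_1$.
\end{proof}

\subsection{Long-time behaviour of the flow}

Let $\G\subset\X$ be the set of initial curves whose solution converges in $H^\gamma$ to a stable extremal. It is defined by the continuous problem alone. To prove that it is dense we use the link between backward uniqueness and density of the range of a linearized flow, which is familiar from \cite[Chapter~7]{He}.

\begin{proposition}\label{prop:dense}
For regular boundary conditions, every solution of the flow converges in $H^\gamma$ to an extremal, and $\G$ is dense in $\X$.
\end{proposition}

\begin{proof}
Fix $E$ and consider solutions with $\J(u_0)<E$. The constants in \eqref{eq:lip} and \eqref{eq:energy} are uniform for them. Let $\mathcal K$ be the finite set of extremals with $\J\leq E$.

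\emph{Step 1: convergence.} For every $r>0$ there is $\beta>0$ such that
\begin{equation}\label{eq:quiet}
\int_{\tau-1}^\tau\|\partial_\tau u\|^2\leq\beta\quad\Longrightarrow\quad\operatorname{dist}_{H^\gamma}(u(\tau),\mathcal K)<r .
\end{equation}
Indeed, $\|\EL(u(\tau'))\|^2\leq C\beta$ at some $\tau'\in[\tau-1,\tau]$. For small $\beta$, the continuous version of Lemma~\ref{lem:compact}(2) shows that $u(\tau')$ is as close as we wish to a point of $\mathcal K$. That point is a stationary solution, so \eqref{eq:lip} gives \eqref{eq:quiet}. Since $\mathcal K$ is finite and $u$ is continuous, $u(\tau)$ converges to a point of $\mathcal K$.

\emph{Step 2: a dense class of smooth data.} Let $\mathcal S$ be the set of smooth $u_0\in\X$ that satisfy $\EL(u_0)=0$ near both endpoints. To see that it is dense, take a smooth curve in $\X$ and a local solution of the Euler--Lagrange equations with the same $(\gamma-1)$-jet at an endpoint. Gluing them with a cutoff at scale $\varepsilon$ changes the curve by $O(\varepsilon^{1/2})$ in $H^\gamma$.

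Fix $s\in(2\gamma-\frac12,2\gamma)$ and $\alpha=s/(2\gamma)$. Then $D(A^\alpha)\subset H^s\subset C^{2\gamma-1}$, and $f\colon H^s\to L^2$ is $C^1$ and Lipschitz on bounded sets. For such nonlinearities, the semilinear problem for $u-u_0$ has a solution in $D(A^\alpha)$ for as long as it remains bounded, and it depends on data and parameters in a $C^1$ way \cite[Sections~3.3, 3.4]{He}. It agrees with ours by the proof of Proposition~\ref{prop:unique}. In the formula
\[
u(\tau)-u_0=\int_0^\tau e^{-(\tau-\sigma)A}\bigl(f(u(\sigma))-Au_0\bigr)\,d\sigma,
\]
the kernel satisfies $\int_0^\infty\|A^\alpha e^{-\sigma A}\|\,d\sigma<\infty$. Since $\vartheta<1$ in \eqref{eq:f1}, we obtain
\begin{equation}\label{eq:Hs}
\sup_{\tau\geq0}\|u(\tau)\|_s\leq C(E,\|u_0\|_{2\gamma}).
\end{equation}

The same formula shows that $f(u)$ is H\"older continuous in $(\tau,t)$ up to $\tau=0$. Because $u_0\in\mathcal S$ is stationary near the endpoints, the compatibility conditions of all orders hold. Schauder theory for $\partial_\tau+A$ with Dirichlet conditions \cite{So} shows that $\partial_\tau u$ and $\partial_t^{2\gamma}u$ are H\"older continuous on $[0,\Theta]\times[0,T]$ for every $\Theta$. If $L$ is smooth, repeating the argument shows that $u$ is smooth there.

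\emph{Step 3: an invariant cone.} Suppose that $u_0\in\mathcal S$ and that its limit $q$ is not stable. Put $\mathcal Q(e)=d^2\J(q)[e,e]$ and $\mathcal Le=Ae-Df(q)e$. On $D(A)$ we have $\mathcal Q(e)=\langle\W(q)\mathcal Le,e\rangle$. Since $q$ is nondegenerate, $\|e\|_{2\gamma}\leq C\|\mathcal Le\|$, and $\mathcal Q(\psi)<0$ for some $\psi\in V$. If a curve $e$ in $D(A)$ satisfies
\begin{equation}\label{eq:near}
\|\partial_\tau e+\mathcal Le\|\leq\eta\|e\|_{2\gamma}
\end{equation}
with $\eta$ small enough, then
\begin{equation}\label{eq:cone}
\frac d{d\tau}\mathcal Q(e)=2\langle\W(q)\mathcal Le,\partial_\tau e\rangle\leq-c\|e\|_{2\gamma}^2\leq-c'|\mathcal Q(e)| .
\end{equation}

Consider solutions that start at $u_0+\varphi$, where $\varphi\in C_c^\infty(0,T)$, $\|\varphi\|_{2\gamma}\leq1$ and $\J(u_0+\varphi)<E$. By \eqref{eq:Hs} and interpolation, they are close to $q$ in $C^{2\gamma-1}$ whenever they are close to $q$ in $H^\gamma$. So there is $r>0$ with the following property. While such solutions are within distance $r$ of $q$ in $H^\gamma$, inequality \eqref{eq:near} holds for their differences, and also for the solutions of the linearized equation
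\begin{equation}\label{eq:lin}
\partial_\tau w+Aw=Df(u)w .
\end{equation}
We also take $3r$ smaller than the distances between the points of $\mathcal K$. Choose $\beta$ as in \eqref{eq:quiet}. Then choose $\tau_1>1$ such that $\|u(\tau)-q\|_\gamma<r$ for $\tau\geq\tau_1$ and
\[
\J(u(\tau_1-1))<\J(q)+c\beta,
\]
with $c$ as in \eqref{eq:energy}.

\emph{Step 4: leaving the saddle.} By \eqref{eq:cone}, the solution of \eqref{eq:lin} with $w(\tau_1)=\psi$ has $\mathcal Q(w(\tau_1+1))<0$. By parabolic smoothing, $w(\tau_1)\mapsto w(\tau_1+1)$ is continuous from $L^2$ to $V$. Lemma~\ref{lem:range} in the Appendix therefore provides $\varphi\in C_c^\infty(0,T)$ such that the solution with $w(0)=\varphi$ also has $\mathcal Q(w(\tau_1+1))<0$.

Let $u_\varepsilon$ be the solution of the flow from $u_0+\varepsilon\varphi\in\mathcal S$, and put $e=u_\varepsilon-u$. For small $\varepsilon\neq0$, differentiable dependence gives $\mathcal Q(e(\tau_1+1))<0$. We claim that the limit of $u_\varepsilon$ has action less than $\J(q)$. If not, then for small $\varepsilon$ inequality \eqref{eq:energy} gives $\int_{\tau_1-1}^\infty\|\partial_\tau u_\varepsilon\|^2\leq\beta$. By \eqref{eq:quiet} and continuity, $u_\varepsilon$ stays within distance $r$ of $q$ for $\tau\geq\tau_1$. Then \eqref{eq:cone} forces $\mathcal Q(e)\to-\infty$, although $e$ is bounded in $V$. This proves the claim.

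Thus an arbitrarily small perturbation within $\mathcal S$ lowers the action of the limit. Since $\mathcal K$ is finite, finitely many such perturbations lead to a point of $\G$.
\end{proof}

\subsection{Global convergence of the methods}\label{sec:global}

\begin{theorem}\label{thm:global}
Assume (H3) and let the boundary conditions be regular, as almost all of them are. Then $\G$ is open and dense in $\X$.

Let $u_0\in\G$, and let $q$ be the stable extremal to which its flow converges. Apply the Jacobi or the damped Jacobi--Newton method to guesses that represent $u_0$. For all sufficiently large $N$, the iterates converge to a discrete trajectory $q_h$, and
\begin{equation}\label{eq:rate}
\max_k\bigl|x^j_k-q_h^{[\gamma-1]}(t_k)\bigr|\leq C\exp(-cjh^{2\gamma})\qquad(j\geq0),
\end{equation}
with $c$ and $C$ independent of $N$. Moreover, $q_h\to q$ in $H^\gamma$.
\end{theorem}

\begin{proof}
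Fix a bound $E$ larger than $\J(u_0)$ and the discrete actions of the guesses. Let $U$ and $q_h$ be as in Lemma~\ref{lem:local}.

We first show that descent sequences are trapped near $q$. Suppose that $\|u^{j_0}-q_h\|_\gamma\leq3\varepsilon_0$. If $j\geq j_0$ and $u^j\in U$, then $\|u^j-q_h\|_\gamma\leq C\varepsilon_0$, by Lemma~\ref{lem:local} and the decrease of the action. By \eqref{eq:D4}, $\|u^{j+1}-q_h\|_\gamma\leq C'\varepsilon_0$. So for a small $\varepsilon_0$, independent of $h$, the sequence never leaves $U$. There \eqref{eq:D4} and Lemma~\ref{lem:local} give
\[
\J_h(u^{j+1})-\J_h(q_h)\leq(1-ch^{2\gamma})\bigl(\J_h(u^j)-\J_h(q_h)\bigr),
\]
and hence
\begin{equation}\label{eq:trap}
\|u^j-q_h\|_\gamma\leq C\exp\bigl(-c(j-j_0)h^{2\gamma}\bigr)\qquad(j\geq j_0).
\end{equation}

The solution $u$ of the flow satisfies $\|u(\tau)-q\|_\gamma<\varepsilon_0$ on some interval $[\tau_1,\tau_2]$ of positive length. By the convergence in $L^2(0,\tau_2;H^\gamma)$ of Theorem~\ref{thm:limit}, for large $N$ each descent sequence has a term with $j_0\Delta\tau\leq\tau_2$ and $\|u^{j_0}-q_h\|_\gamma\leq3\varepsilon_0$. In particular, both threads of the Jacobi method satisfy \eqref{eq:trap} with the same $q_h$. Since $j_0h^{2\gamma}$ and the earlier terms are bounded, \eqref{eq:rate} follows.

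This argument used only that the flow enters the open ball of radius $\varepsilon_0$ about $q$. By \eqref{eq:lip}, the same is true for all initial curves near $u_0$. Letting $h\to0$ in \eqref{eq:rate} shows that their limit, which exists by Proposition~\ref{prop:dense}, is also $q$. So $\G$ is open. It is dense by Proposition~\ref{prop:dense}.
\end{proof}

\begin{remark}
By \eqref{eq:rate}, accuracy $\varepsilon$ is reached after $O(N^{2\gamma}\log(1/\varepsilon))$ iterations. The power of $N$ is optimal for every $u_0\neq q$, since by Theorem~\ref{thm:limit} a run of $o(N^{2\gamma})$ iterations changes the guess by $o(1)$.
\end{remark}

\subsection{Arbitrary guesses and a hierarchical variant}

In this subsection (H3) is not needed. We show what remains true for exceptional guesses, and that the same estimates apply to a faster iteration.

The faster iteration uses the familiar idea of a hierarchical basis \cite{Ys}, and is a form of Sobolev gradient descent \cite{Ne}. Let $N$ be a power of $2$. For each interior node $t_k$, consider the coarsest dyadic mesh that contains it. Let $Y_k\subset V_h$ be the space of Hermite interpolants on that mesh whose data vanish at all its other nodes. Spaces of the same level have disjoint supports. Integration by parts shows that spaces of different levels are orthogonal for $\langle\varphi^{(\gamma)},\psi^{(\gamma)}\rangle$. Thus $V_h=\bigoplus Y_k$ is an orthogonal sum. Define $u^{j+1}=u^j+\sum_k\delta_k$, where $\delta_k\in Y_k$ solves
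\begin{equation}\label{eq:hier}
\bigl\langle\W(u^j)^\flat(\delta_k^{(\gamma)})^\flat,(\varphi^{(\gamma)})^\flat\bigr\rangle=-\omega\,d\J_h(u^j)[\varphi]\qquad(\varphi\in Y_k).
\end{equation}
Like \eqref{eq:JN}, this consists of $N-1$ independent linear systems of size $\gamma n$. One iteration takes $O(N\log N)$ operations in $O(\log N)$ parallel stages.

\begin{theorem}\label{thm:every}
Let the boundary conditions be regular, and fix $E$. For small $h$ and every guess with $\J_h\leq E$, the following hold for $0<\varepsilon\leq1$.
\begin{enumerate}
\item Each descent sequence converges to a discrete trajectory. At most $CN^{2\gamma}\log(2/\varepsilon)$ of its terms lie at $H^\gamma$ distance more than $\varepsilon$ from the set of discrete trajectories. In particular, the Jacobi method tends to a discrete trajectory or to a cycle of period two.
\item For a sufficiently small fixed $\omega$, the iteration \eqref{eq:hier} converges to a discrete trajectory. At most $C\log(2/\varepsilon)$ of its terms lie at distance more than $\varepsilon$ from that set.
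\end{enumerate}
\end{theorem}

\begin{proof}
Let $q^1,\dots,q^p$ be the extremals with $\J\leq E$. For small $h$ and every $u$ with $\J_h(u)\leq E$, there is an index $i$ such that
\begin{equation}\label{eq:errorbound}
\|u-q_h^i\|_\gamma\leq C\rho(u),\qquad|\J_h(u)-\J_h(q^i_h)|\leq C\rho(u)^2 .
\end{equation}
If $\rho(u)$ is below a fixed threshold, this follows from Lemma~\ref{lem:compact}(2), Lemma~\ref{lem:local} and \eqref{eq:garding}. Applying this case to a minimum point of $\J_h$ shows that $p\geq1$. Above the threshold, \eqref{eq:errorbound} follows from Lemma~\ref{lem:coercive}.

Both types of sequence satisfy
\[
\|u^{j+1}-u^j\|_\gamma\leq C\rho(u^j),\qquad\J_h(u^j)-\J_h(u^{j+1})\geq\mu\,\rho(u^j)^2 .
\]
For descent sequences this is \eqref{eq:D4}, with $\mu=ch^{2\gamma}$. For \eqref{eq:hier}, orthogonality shows that the direct sum of the forms on the left is uniformly equivalent to the $H^\gamma$ product. So the increment $\delta$ satisfies $\|\delta\|_\gamma\leq C\omega\rho$ and $d\J_h[\delta]\leq-c\omega\rho^2$. By \eqref{eq:garding} we can take $\mu=c\omega-C\omega^2>0$.

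It follows that the residuals and the increments tend to zero. By \eqref{eq:errorbound}, the sequence converges to one of the $q_h^i$. Now consider the indices with $r<\rho(u^j)\leq2r$. At each of them the action lies in one of $p$ fixed intervals of length $Cr^2$, and then decreases by at least $\mu r^2$. So there are at most $p(1+C/\mu)$ such indices. Summing over the dyadic values of $r$ between $c\varepsilon$ and $C$ gives both bounds.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Navigation and fuel-optimal control}

For Zermelo's problem in Euclidean space, with a smooth stationary wind $w$ such that $|w|<1$, the travel time is measured by a Randers metric $F$. The speed over the ground is less than $2$, so $F(q,v)\geq|v|/2$. Thus $L=F^2$ belongs to the Finsler case. Broken lines lie in $H^1$ and are admissible guesses. By Theorem~\ref{thm:global}, for almost every destination and a generic guess, the Jacobi method finds a locally time-optimal route, and it finds the same route on all fine meshes.

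Fully actuated control problems with quadratic cost lead to
\[
L=\tfrac12\bigl|q^{(\gamma)}-G(t,q^{[\gamma-1]})\bigr|^2+U(t,q^{[\gamma-1]}).
\]
Conditions (H1)--(H3) hold if $G$ and $U\geq0$ are smooth and $G$ has at most linear growth. This includes the fuel-optimal navigation problem of \cite[Section~5.2]{FMS}, and its second-order version without waypoints. It also includes the four-body problem of \cite[Section~6.2]{FMS}, once the gravitational potentials are smoothed inside the bodies. In the second-order problems, one Jacobi iteration with the trapezoidal rule advances a fourth-order flow by the time $h^4/72$.

\subsection{A guess that fails on arbitrarily fine meshes}

Let $\gamma=n=T=1$, take zero boundary values, and let $L=\frac12\dot q^2-\int_0^qg$. Here $g$ is smooth, odd, bounded and concave on $[0,\infty)$, and
\[
g(q)=\lambda q\quad\text{for }|q|\leq1,\qquad\pi^2<\lambda<4\pi^2 .
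\]
Conditions (H1)--(H3) hold, and the boundary conditions are regular. Indeed, $q=0$ is nondegenerate. Any other extremal has one sign, by Sturm comparison, so it is a ground state of $-\partial_t^2-g(q)/q$ with eigenvalue zero. Along it $g'(q)\leq g(q)/q$, with strict inequality somewhere because $\lambda\neq\pi^2$. It is therefore stable.

We claim that, with the trapezoidal rule and the guess $u_0(t)=t(1-t)(1-2t)$, the Jacobi method fails to converge for every large odd $N$. The iteration is
\[
2x_k^{j+1}-h^2g(x_k^{j+1})=x^j_{k-1}+x^j_{k+1},
\]
so the new value is an odd increasing function of the sum of its neighbours. While the values remain in $[-1,1]$, the mode $\sin(m\pi t_k)$ is multiplied by
\[
\mu_m=\frac{\cos(m\pi h)}{1-\lambda h^2/2}.
\]
For large $N$ we have $\mu_1=-\mu_{N-1}>1$, and $|\mu_m|<1$ for $2\leq m\leq N-2$.

Now $u_0=\frac{24}{\pi^3}\sum_{m\text{ even}}m^{-3}\sin(m\pi t)$, so the sampled guess contains only even modes. For odd $N$ these include the mode $N-1$, with coefficient
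\[
b=\frac{24}{\pi^3}\Bigl(\frac1{(N-1)^3}-\frac1{(N+1)^3}+\frac1{(3N-1)^3}-\cdots\Bigr)>0 .
\]
Put $s_k=\sin(\pi t_k)$. Using $|\sin(m\pi t_k)|\leq ms_k$ for the other modes, we find that in the linear regime
\[
\bigl|x^j_k-(-1)^{j+k+1}b\mu_1^js_k\bigr|\leq s_k/\pi .
\]
When $b\mu_1^j$ first exceeds $\frac12$, the iteration is still linear, and $y^j_k=(-1)^{j+k+1}x^j_k\geq s_k/6$. The sequence $y^j$ obeys the same order-preserving iteration, which sends $s/6$ to $\mu_1s/6\geq s/6$. So the inequality persists for all later $j$. Each interior value $x^j_k$ then changes sign at every iteration and stays away from zero, which proves the claim.

Thus $\G$ cannot be replaced by $\X$ in Theorem~\ref{thm:global}, even if one asks only for convergence.

\begin{remark}
In this example $\W=1$, but the discrete trajectory $0$ does not attract all nearby guesses, because $\mu_1>1$. So the local convergence asserted in \cite[Theorem~14]{FMS} requires a hypothesis that excludes conjugate points. We have not used that theorem.
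\end{remark}

\section{Conclusions and future work}

On fine meshes, the parallel iteration is a discretization of a parabolic flow attached to the Euler--Lagrange equations. The flow selects the trajectory, fixes the cost, and makes the two independent halves of the Jacobi method agree. This gives global convergence for generic data without any convexity of the action.

Several cases are not covered. We have worked on $Q=\R^n$, without interpolation constraints, and with guesses of finite action. Corners are therefore allowed for $\gamma=1$ but not for $\gamma\geq2$. Our descent estimate does not apply to the Jacobi--Newton method without damping. Finally, if $\gamma\geq2$ and $\W$ depends on the highest derivative, Theorem~\ref{thm:every} still holds, and Steps 1 and 2 in the proof of Theorem~\ref{thm:limit} still produce solutions of \eqref{eq:flow} along subsequences. We do not know whether these solutions are unique.

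\appendix
\section{Appendix}

We prove the density statement used in Proposition~\ref{prop:dense}. The argument is the classical method for backward uniqueness of \cite{LM,BT}, adapted to a variable matrix in front of the time derivative.

\begin{lemma}\label{lem:range}
Assume (H3). Let $u$ be the solution of the flow with $u_0\in\mathcal S$, and let $\tau_1>0$. The values $w(\tau_1)$ of the solutions of \eqref{eq:lin} with $w(0)\in C_c^\infty(0,T)$ are dense in $L^2$.
\end{lemma}

\begin{proof}
We first write \eqref{eq:lin} on $[0,\tau_1]$ in the form
\[
M\partial_\tau w+\mathcal Aw+\mathcal Rw=0 .
\]
Here $M$ is a uniformly positive-definite symmetric matrix, and $\mathcal A$ is a symmetric elliptic operator of order $2\gamma$ with Dirichlet conditions. Both have smooth coefficients. The operator $\mathcal R$ and its formal adjoint $\mathcal R^*$ are uniformly bounded from $V$ to $L^2$.

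For smooth $L$ this form is obtained by linearizing \eqref{eq:flow}. We take $M=\W(u)$, let $\mathcal A$ be the operator of $d^2\J(u)$, and set $\mathcal Rw=(D\W(u)[w^{[\gamma]}])\,\partial_\tau u$. In the Finsler case we take $M=I$, $\mathcal A=-\partial_t^2$ and $\mathcal Rw=-f_v\dot w-f_qw$. The coefficient $f_v(u,\dot u)$ is Lipschitz in $t$ because $\ddot u$ is bounded. After moving a multiple of $M$ from $\mathcal R$ to $\mathcal A$, we may assume that $\langle\mathcal Ay,y\rangle\asymp\|y\|_\gamma^2$.

Suppose that $z_1\in L^2$ is nonzero and that $\langle M(\tau_1)w(\tau_1),z_1\rangle=0$ for all the solutions in the statement. Solve the adjoint problem
\[
-\partial_\tau(Mz)+\mathcal Az+\mathcal R^*z=0,\qquad z(\tau_1)=z_1,
\]
backwards in $\tau$. Its solution is continuous in $L^2$, and lies in $H^1(L^2)\cap L^2(D(A))$ away from $\tau_1$. The quantity $\langle Mw,z\rangle$ is constant, so $z(0)=0$.

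Put $y(\sigma)=z(\tau_1-\sigma)$, $m=\langle My,y\rangle$ and $d=\langle\mathcal Ay,y\rangle$. With primes denoting derivatives in $\sigma$,
\[
My'+\mathcal Ay=g,\qquad\|g\|^2\leq Cd .
\]
Let $\sigma_1\in(0,\tau_1]$ be the first zero of $m$. On $(0,\sigma_1)$ define $\Lambda=d/m$ and $\xi=M^{-1}\mathcal Ay-\Lambda y$. Then $\langle M\xi,y\rangle=0$ and $y'=-\xi-\Lambda y+M^{-1}g$. Therefore
\[
m\Lambda'=d'-\Lambda m'=2\langle M\xi,y'\rangle+O(d)=-2\langle M\xi,\xi\rangle+2\langle\xi,g\rangle+O(d)\leq Cd .
\]
So $\Lambda'\leq C\Lambda$, and $\Lambda$ is bounded on $[\sigma_1/2,\sigma_1)$. On the other hand $m'\geq-Cd$, that is, $(\log m)'\geq-C\Lambda$. This contradicts $m(\sigma_1)=0$.
\end{proof}

\end{document}
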